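# The Crowd-Predict Algorithm: Sharp Margins for Learning Triplet Outliers in Any Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Workers who cannot state distances can still point to the odd item in a set of three. We ask how much a linear number of such tasks reveals, assuming only that the answers are correct for some unknown metric on $n$ items. Call an outlier *$C$-clear* if its distances to the other two items exceed $C$ times the distance between them. The goal is to predict the clear outliers, missing one in at most an expected fraction $\varepsilon$ of all triplets.

We find two sharp thresholds. For $C\ge 3$, a sample of $n\cdot\mathrm{poly}(1/\varepsilon)$ uniformly random tasks suffices in every metric. For $2\le C<3$, the number of random tasks needed is subquadratic for each fixed $\varepsilon$, but its exponent tends to 2 as $\varepsilon\to0$. In this range a non-adaptive design that repeats pairs still needs only $n\cdot\mathrm{poly}(1/\varepsilon)$ tasks. For $C<2$ and small $\varepsilon$, even adaptive algorithms need $\Omega(n^2)$ tasks. The algorithms that attain the thresholds take exponential time. For $C\ge151$ and fixed $\varepsilon$ we also give a polynomial-time algorithm that uses $O(n)$ random tasks and tolerates random clicks.

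## Introduction

In many human computation systems the distance between items is never observed. It is accessible only through simple human intelligence tasks (HITs). Heikinheimo and Ukkonen (2013) proposed the *triplet task*, in which a worker sees three items and names the outlier. Their CROWD-MEDIAN algorithm posts a linear number of random triplet tasks and uses the answers to choose one representative item. They also asked that human computation algorithms be both economical and parallelizable, and their own method compromises between the two.

In this paper we study *how much of the implicit distance can be learned from a linear number of triplet tasks posted all at once*. There is reason for pessimism. A metric on $n$ items has $\binom n2$ parameters. In a random sample of linear size, a typical item appears a constant number of times, and almost no pair appears at all.

We show that such a sample nevertheless determines nearly every answer that is not a close call, with no assumption on dimension or cluster structure. We also determine exactly what must count as a close call. The algorithm, CROWD-PREDICT, works as follows:

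1. Post a linear number of random triplet tasks.
2. From a family of simple rules for naming outliers, keep a few that the first batch of answers does not contradict.
3. Combine these rules with single answers from the second batch to show that certain items are *not* clear outliers.
4. In a new triplet, name the item that remains.

### Summary of contributions

The table gives the number of tasks needed in the worst case over metrics. Answers are error-free, computation is unrestricted, and $\varepsilon$ is fixed and sufficiently small (in the first row, depending on $C$).

| Margin | Uniformly random tasks | Tasks chosen by the algorithm |
|---|---|---|
| $1\le C<2$ | $\Omega(n^2)$ | $\Omega(n^2)$, even adaptively |
| $2\le C<3$ | between $n^{2-O(1/\log(1/\varepsilon))}$ and $n^{2-\Omega(\varepsilon^{15})}$ | $\Theta(n)$, in one round |
| $C\ge3$ | $\Theta(n)$ | $\Theta(n)$, in one round |

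- We show that a linear random sample suffices at margin 3 (Theorem 1), and at no smaller margin (Theorem 2).
- We show that the threshold drops to exactly 2 when the tasks may be designed (Theorems 3 and 4).
- We give a polynomial-time algorithm for margin 151 that tolerates random clicks (Theorem 5).

We first review earlier work and state our requirements. The proofs then follow in the order above.

## Related Work

Earlier work falls into two groups, of which the first is closer to ours.

**Learning from triplets:** Predicting unseen outliers from random triplet tasks is established practice (Hebart et al. 2020), and Haghiri, Wichmann, and von Luxburg (2019) recommend uniform sampling on empirical grounds. Existing guarantees mostly concern the related task with a reference item.

Jain, Jamieson, and Nowak (2016) show that $O(rn\log n)$ random triplets suffice for prediction in $r$-dimensional Euclidean space. Alon et al. (2024) allow any distribution on triplets. They prove that arbitrary metrics require $\Theta(n^2)$ samples, and that $\tilde O(n/\alpha^2)$ suffice for Euclidean distances with margin $1+\alpha$. Arvanitakis et al. (2026) study the VC dimension with a margin further. Perrot, Esser, and Ghoshdastidar (2020) recover a constant number of planted clusters from $O(n\log^2n)$ random comparisons.

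We restrict attention to the uniform distribution on triplets. In return we obtain linear bounds without a Euclidean or planted model.

**Sources of our tools:** A metric has a short approximate description if a small fraction of the pairs may be ignored (Chan, Dinitz, and Gupta 2006; Kleinberg, Slivkins, and Wexler 2009). We borrow the use of random reference items from this work. Those constructions read numerical distances of their choice, which we cannot do.

Our first step combines the counting argument of Blumer et al. (1987) with one-sided rules, as in reliable learning (Kalai, Kanade, and Mansour 2012). Benchmarks defined on only part of the domain also appear in Hu and Peale (2023). Our main lower bound uses the fact that a Thue–Morse word and its complement have the same counts of short subsequences (Manvel et al. 1991). The polynomial-time algorithm applies the decomposition of Frieze and Kannan (1999) to a similarity matrix of the kind used by Hebart et al. and Perrot et al.

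## Design Principles

We adopt the four requirements of Heikinheimo and Ukkonen in the following form.

1. *Correct:* The guarantee must hold for every metric. Only clear outliers have to be predicted, but nobody tells the algorithm which of the answered triplets were clear.
2. *Scalable:* Every HIT shows three items and asks for the outlier.
3. *Parallelizable:* All HITs are fixed before any answer arrives.
4. *Economical:* For fixed accuracy, the number of HITs is $O(n)$.

Our results show that all four can be met at every fixed accuracy if and only if $C\ge2$. With uniformly random triplets they can be met if and only if $C\ge3$.

## The Crowd-Predict Algorithm

Let $\mathcal D$ be a set of $n$ items with a metric $d$. We write $\mu$ for the uniform probability measure on $\mathcal D$, $\mathcal D^2$ or $\mathcal D^3$. Throughout, $0<\varepsilon\le1/2$ and $C\ge1$.

### Clear Outliers

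Let $\Omega(z\mid x,y)=1$ if $z$ is named as the outlier of $\{x,y,z\}$, and let it be $0$ otherwise. Exactly one of three distinct items is named, and

$$\Omega(z\mid x,y)=1\quad\Longrightarrow\quad d(x,y)\le\min\{d(x,z),d(y,z)\}.\tag{1}$$

Ties may be broken in any fixed way.

A *random triplet* is a uniform element of $\mathcal D^3$, and random tasks are drawn independently. For repeated items we set $\Omega(z\mid x,x)=1$ if $z\ne x$, and $\Omega(z\mid x,y)=0$ if $z\in\{x,y\}$. Thus exactly one position of a triplet is the outlier, unless all three items coincide.

**Definition 1.** *The item $z$ is* $C$-clear *in the triplet $(x,y,z)$ if*

$$C\,d(x,y)<\min\{d(x,z),d(y,z)\}.$$

By (1), a clear item is always the one named.

**Definition 2.** *A* predictor *names one item of every unordered triplet. Its* $C$-error *is the probability that a random triplet has a $C$-clear item and the predictor names a different one.*

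The error can only decrease as $C$ grows. Expected errors are taken over the sample and any randomness of the algorithm.

We build predictors by elimination. Given $A\subseteq\mathcal D^3$, say that $y$ is *acquitted* in $\{x,y,z\}$ if $(x,y,z)\in A$ or $(z,y,x)\in A$. The predictor $f_A$ names an item that is not acquitted, or any item if all are.

**Lemma 1.** *Let $A$ be a random set, and let $(x,y,z)$ be an independent random triplet. Put*

$$a=\Pr[(x,y,z)\in A,\ y\text{ is }C\text{-clear}],\qquad b=\Pr[(x,y,z)\notin A,\ z\text{ is }C\text{-clear}].$$

*The expected $C$-error of $f_A$ is at most $6(a+b)$.*

*Proof.* Suppose $z$ is clear but $f_A$ does not name it. Then one of $(x,y,z)$, $(y,x,z)$ is outside $A$, or one of $(x,z,y)$, $(y,z,x)$ is in $A$. This has probability at most $2b+2a$. There are three positions for the clear item. □

We need two more tools. Given a finite family of subsets of $\mathcal D^2$ or $\mathcal D^3$, start with $R=\emptyset$. While some member $F$ has $\mu(F\setminus R)>\eta$, add it to $R$. We call the result an *$\eta$-cover*. It is a union of at most $1/\eta$ members, and $\mu(F\setminus R)\le\eta$ for every member $F$.

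A *$t$-staircase* is a set $\{(u,v):\alpha(u)\le\beta(v)\}$ with $\alpha,\beta:\mathcal D\to\{0,\dots,t\}$. There are at most $(t+1)^{2n}$ of them.

**Lemma 2.** *For all $g,h:\mathcal D\to\mathbb R$, the set $T=\{(u,v):g(u)<h(v)\}$ contains a $t$-staircase $\Sigma$ with $\mu(T\setminus\Sigma)\le1/t$.*

*Proof.* Sort the items by $g$ and cut the list into consecutive blocks of $\lceil n/t\rceil$ items, the last possibly shorter. Let $\alpha(u)\ge1$ be the index of the block of $u$. Let $\beta(v)$ be the number of blocks on which $g<h(v)$ throughout. For each $v$, the missed items $u$ form a proper subset of one block, so there are fewer than $n/t$ of them. □

### Analysis at Margin Three

Set

$$\delta=\frac{\varepsilon}{120},\qquad H=\lceil\delta^{-2}\ln(1/\delta)\rceil,\qquad\eta=\frac\delta H,\qquad t=\lceil1/\eta\rceil .$$

**Algorithm 1** CROWD-PREDICT$(\mathcal D,\varepsilon)$

1. Post two batches of random tasks simultaneously. The first has $m_1=\lceil\eta^{-2}(2n\ln(t+1)+\ln(1/\eta))\rceil$ tasks, and the second has $Hn$.
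2. For every $t$-staircase $\Sigma$, form the *rule* $\{(u,v,z):(u,z),(v,z)\in\Sigma\}$. Discard the rule if it contains a first-batch triplet $(u,v,z)$ with $\Omega(z\mid u,v)=0$. Let $R$ be an $\eta$-cover of the remaining rules.
3. For every second-batch triplet $(x,w,w')$ whose outlier is $w$ or $w'$, let $p$ be the other of these two. Put $(x,y,z)$ into $A$ for all $y,z$ such that $(x,w',z)\in R$ and $(y,p,z)\in R$.
4. Return $f_A$.

By (1), the item $p$ in step 3 satisfies

$$d(x,p)\le\min\{d(x,w),d(x,w')\}.\tag{2}$$

For the analysis, define

$$N(c,z)=\{u:3d(c,u)<d(c,z)\},\qquad W_c=\{(u,v,z):u,v\in N(c,z)\},$$

and let $\Phi=\{(u,v,z):\Omega(z\mid u,v)=0\}$. Note that $z$ is 3-clear in $(x,y,z)$ exactly when $y\in N(x,z)$ and $x\in N(y,z)$.

The next lemma says that $R$ is rarely wrong and nearly contains every $W_c$.

**Lemma 3.** *We have $\mathrm E\,\mu(R\cap\Phi)\le2\eta$. Moreover, $\mu(W_c\setminus R)\le3\eta$ for every item $c$ and every sample.*

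*Proof.* A rule $F$ with $\mu(F\cap\Phi)>\eta^2$ survives with probability at most $e^{-\eta^2m_1}$. By a union bound, with probability at least $1-\eta$ no such rule survives. In that case $\mu(R\cap\Phi)\le\eta^2/\eta$. This proves the first claim.

On $W_c$ we have

$$d(u,v)<\tfrac23d(c,z)<\min\{d(u,z),d(v,z)\},$$

so $W_c$ is disjoint from $\Phi$. Apply Lemma 2 with $g=3d(c,\cdot)$ and $h=d(c,\cdot)$. The resulting rule lies in $W_c$ and misses a part of measure at most $2\eta$. This rule is never discarded, and $R$ misses at most $\eta$ of it. □

Next we show that many sampled triplets are useful in step 3. Let $\Gamma(x,z)$ be the set of pairs $(w,w')$ such that

- $w\in N(x,z)$,
- $x,w'\in N(w,z)$, and
- the outlier of $(x,w,w')$ is $w$ or $w'$.

**Lemma 4.** *If $n\ge1/\delta$, then for a random triplet $(x,y,z)$,*

$$\Pr[z\text{ is 3-clear and }\mu(\Gamma(x,z))<\delta^2]\le4\delta .$$

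*Proof.* Let $\varphi(x,y,z)=\mu\{w':(y,w')\in\Gamma(x,z)\}$. Fix $y$ and $z$. Let $B$ be the set of items $x$ for which $z$ is 3-clear in $(x,y,z)$ and $\varphi(x,y,z)<\delta$. Then $B\subseteq N(y,z)$.

Take distinct $x,x'\in B$. They cannot both be the outlier of $(x,y,x')$. Hence $(y,x')\in\Gamma(x,z)$ or $(y,x)\in\Gamma(x',z)$. Counting pairs gives $\binom{|B|}2\le|B|\delta n$, so $\mu(B)\le2\delta+1/n\le3\delta$.

Now fix $x$ and $z$, and let $G=\{y:\varphi(x,y,z)\ge\delta\}$. If $\mu(\Gamma(x,z))<\delta^2$, then $\mu(G)<\delta$. So the event in the lemma has probability at most $3\delta$ on $\{\varphi<\delta\}$, and at most $\delta$ on $\{\varphi\ge\delta\}$. □

**Theorem 1.** *For every metric and all answers satisfying (1), $O(n\varepsilon^{-6}\log^3(1/\varepsilon))$ random tasks suffice for expected 3-error at most $\varepsilon$.*

*Proof.* If $n<1/\delta$, then $\lceil n^3\ln(1/\varepsilon)\rceil$ random tasks miss each triplet with probability at most $\varepsilon$, and we simply look up the answers. Otherwise we run Algorithm 1, which posts the stated number of tasks. We bound $a$ and $b$ from Lemma 1.

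*Wrong acquittals.* Suppose the sampled triplet $(x,w,w')$ puts $(x,y,z)$ into $A$, and neither $(x,w',z)$ nor $(y,p,z)$ lies in $\Phi$. By (1) and (2),

$$d(x,p)\le d(x,w')\le d(x,z),\qquad d(y,p)\le d(p,z)\le d(p,x)+d(x,z)\le2d(x,z).$$

Therefore $d(x,y)\le3d(x,z)$, and $y$ is not 3-clear.

A wrong acquittal thus requires a second-batch triplet $(x,w,w')$ for which one of $(x,w',z)$, $(y,w,z)$, $(y,w',z)$ lies in $R\cap\Phi$. Each of the $Hn$ sampled triplets starts with $x$ with probability $1/n$. Given this, the items $x,y,z,w,w'$ are independent, uniform, and independent of $R$. Lemma 3 gives $a\le H\cdot3\cdot2\eta=6\delta$.

*Missing acquittals.* If $\mu(\Gamma(x,z))\ge\delta^2$, the second batch contains a triplet $(x,w,w')$ with $(w,w')\in\Gamma(x,z)$, except with probability at most $e^{-H\delta^2}\le\delta$. By Lemma 4, the probability that $z$ is 3-clear and there is no such triplet is at most $5\delta$.

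Suppose that $z$ is 3-clear and there is such a triplet. By (2) we have $p\in N(x,z)$, so $(y,p,z)\in W_x$. By the definition of $\Gamma$ we have $(x,w',z)\in W_w$. Hence $(x,y,z)\in A$ unless

$$(y,w,z)\in W_x\setminus R,\quad\text{or}\quad(y,w',z)\in W_x\setminus R,\quad\text{or}\quad(x,w',z)\in W_w\setminus R .$$

In each case the subscript is independent of the three entries. A union bound over the whole second batch, as above, shows that this has probability at most $H\cdot3\cdot3\eta=9\delta$.

Thus $b\le14\delta$, and the expected error is at most $6(6\delta+14\delta)=\varepsilon$. □

The predictor also answers questions with a reference item, such as those in the assignment step of k-means. Indeed, $z$ is 3-clear whenever $d(x,z)>4d(x,y)$.

## Smaller Margins

The factor 3 above came from two uses of the triangle inequality. We now show that no algorithm can improve it. The idea is to build two random metrics with opposite clear outliers that a sparse random sample cannot tell apart.

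Fix $k$. Define the *colour* of $s\in[0,1)$ as the parity of the sum of its first $k$ binary digits. Let $\sigma_0$ and $\sigma_1$ be the uniform distributions on the two colour classes. The following lemma is the form of the Thue–Morse property that we need.

**Lemma 5.** *Let $j\le k$, and let $s_1,\dots,s_j$ be independent with $s_i\sim\sigma_{b_i}$. The distribution of their relative order does not change when every $b_i$ is replaced by $1-b_i$.*

*Proof.* Let the $s_i$ instead be independent and uniform on $[0,1)$. We show that the joint distribution of their order and their colours is invariant under flipping all colours. Conditioning on the colours then gives the lemma.

We use induction on $k$, the case $j=0$ being trivial. Split the points into two groups by their first digit, and condition on the split.

If both groups are nonempty, each has at most $k-1$ points. The groups are independent and their mutual order is fixed. The induction hypothesis applies to the remaining digits in each group.

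Otherwise the first digits are all 0 or all 1. These two cases are equally likely, and flipping the first digits exchanges them. This preserves the order and flips every colour. □

**Theorem 2.** *Let $C<3$ and let $k\ge3$ be odd. An algorithm that has expected $C$-error at most $4^{-k}/3$ for every metric needs $\Omega_k(n^{2-2/k})$ random tasks.*

*Proof.* Choose $\lambda>0$ with $C(1+3\lambda)\le3$. Let $g_0(s)$ equal 1 on $[0,2^{-k})$, equal 3 on $[1-2^{-k},1)$, and equal 2 elsewhere. The function $g(s)=g_0(s)+\lambda(2+s)$ is strictly increasing. The first of these intervals has colour 0, and the last has colour 1 because $k$ is odd. Hence

$$g(s)\in[1+2\lambda,2+3\lambda)\ \text{ for colour }0,\qquad g(s)\in[2+2\lambda,3+3\lambda)\ \text{ for colour }1 .$$

*The two worlds.* Split the items into fixed groups $X,Y,Z$ of sizes $n/3+O(1)$. Distances inside a group are $1+\lambda$, with ties broken by a fixed rule. Distances between $Y$ and $Z$ are $3+4\lambda$. Every other pair gets an independent label $s$ and has distance $g(s)$.

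In world 0, the labels on $X\times Y$ follow $\sigma_0$ and those on $X\times Z$ follow $\sigma_1$. In world 1 the two distributions are exchanged.

Both worlds give metrics. In a triangle with exactly two items in one group, the side inside the group is strictly shortest, and the other two sides differ by at most $1+\lambda$. In a *mixed* triangle, with one item from each group, the longest side is $3+4\lambda$, and the other two sum to at least this.

Only mixed triplets have answers that depend on the labels. The answer to a mixed triplet $\{x,y,z\}$ says which of the pairs $xy$ and $xz$ has the smaller label.

*The worlds look the same.* Given $m$ sampled triplets, form a graph whose vertices are the labelled pairs. Each mixed triplet joins $xy$ to $xz$.

A component with more than $k$ vertices yields a sequence of $k$ different tasks in which each task after the first shares a pair with an earlier one. A random triplet contains a given pair with probability at most $6/n^2$. So such a component exists with probability at most $m^k(18k/n^2)^{k-1}$. This is at most $1/10$ if $m\le c_kn^{2-2/k}$ for a suitable $c_k>0$.

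Fix a sample without such a component. The answers are determined by the relative order of the labels in each component, and different components are independent. By Lemma 5 the answers have the same distribution in both worlds. So does the predictor $f$.

*The clear outliers differ.* Call a mixed triplet *fresh* if neither of its labelled pairs occurs in the sample. Since $m=o(n^2)$, fresh triplets have measure $2/9-o(1)$. Their labels are independent of $f$.

With probability $4^{1-k}$, the colour-0 label of a fresh triplet lies in the first interval and its colour-1 label lies in the last. One side is then below $1+3\lambda$ and the other two exceed 3. The triplet has a $C$-clear item, which is $z$ in world 0 and $y$ in world 1.

Since $\Pr[f\ne z]+\Pr[f\ne y]\ge1$, the expected errors in the two worlds sum to at least

$$\tfrac9{10}\left(\tfrac29-o(1)\right)4^{1-k}=\left(\tfrac45-o(1)\right)4^{-k}.$$

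For large $n$, some metric therefore has expected error above $4^{-k}/3$. □

For example, error $1/192$ already requires $\Omega(n^{4/3})$ random tasks at every margin below 3. The remaining two lower bounds are elementary.

**Theorem 3.** *Let $n$ be large, and allow tasks to be chosen adaptively. For every $C$, guaranteeing expected $C$-error at most $1/5$ takes more than $n/12$ tasks. For every $C<2$ there is an $\varepsilon_C>0$ such that guaranteeing expected $C$-error at most $\varepsilon_C$ takes more than $n^2/100$ tasks.*

*Proof.* For the first claim, assign the items to two groups by coin flips, with distance 1 inside groups and $2C$ across. Reveal the group of every item shown in a task. After $n/12$ tasks, at least $3n/4$ items are unrevealed. Three distinct unrevealed items contain a clear item with probability $3/4$, and its position is uniform. The expected error is at least $(3/4)^3\cdot\frac34\cdot\frac23-o(1)>1/5$.

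For the second claim, draw all distances independently and uniformly from $[1,2]$. This always gives a metric. Three distinct items contain a $C$-clear item with some probability $q_C>0$. Reveal the three distances of every task. After $n^2/100$ tasks, a fraction at least $0.82-o(1)$ of the triplets have three unrevealed distances. The expected error is at least $(0.82-o(1))\frac23q_C>q_C/2$. □

## Reducing the Number of HITs with Fans

In the proof of Theorem 2, the sample fails because no pair is examined often enough. We can remedy this without adaptivity.

A *fan* consists of a *base* $(x,y)\in\mathcal D^2$ and $L$ independent uniform *leaves* $z_1,\dots,z_L$. It is posted as the $L$ tasks $(x,y,z_i)$. We show that linearly many fans reach margin 2.

We use the following observation. For every $\psi:\mathcal D\to\mathbb R$ and $\delta>0$,

$$\mu\bigl\{y:\ \mu\{p:\psi(p)\ge\psi(y)\}<\delta\bigr\}<\delta.\tag{3}$$

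To see this, take the item of the outer set with the smallest $\psi$. Its inner set contains the whole outer set.

**Lemma 6.** *Let $\tau:\mathcal D^3\to\mathbb R$, and put*

$$V(p,q)=\{(x,y,z):\tau(p,x,y)<d(p,q)\le d(p,z)\}.$$

*Suppose that $\mathcal B\subseteq\mathcal D^3$ satisfies:*

*(i) $\mu\{p:\tau(p,x,y)<d(p,z)\}\ge\delta$ for every $(x,y,z)\in\mathcal B$;*

*(ii) $\mu(\mathcal B\cap V(p,q))\le\kappa$ for all $p,q$.*

*Then $\mu(\mathcal B)\le\delta+\kappa/\delta^3$.*

*Proof.* Call $z$ *thin* for $(p,x,y)$ if $\tau(p,x,y)<d(p,z)$ and fewer than $\delta^2n$ items $q$ satisfy $(x,y,z)\in V(p,q)$. The thin item farthest from $p$ counts every thin item among its items $q$. Hence fewer than $\delta^2n$ items are thin.

Draw $x,y,z,p,q$ independently. By (i), the event that $(x,y,z)\in\mathcal B$, that $\tau(p,x,y)<d(p,z)$, and that $z$ is not thin has probability at least $\delta\mu(\mathcal B)-\delta^2$. Given this event, $(x,y,z)\in V(p,q)$ with probability at least $\delta^2$. By (ii), $\delta^2(\delta\mu(\mathcal B)-\delta^2)\le\kappa$. □

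**Theorem 4.** *For every metric and all answers satisfying (1), expected 2-error at most $\varepsilon$ can be achieved with either*

*(a) $O(n\varepsilon^{-35}\log(1/\varepsilon))$ non-adaptive tasks, or*

*(b) $O_\varepsilon(n^{2-1/L})$ random tasks, where $L=\lceil(60/\varepsilon)^{15}\rceil$.*

*Proof.* Set $\delta=\varepsilon/60$, $\eta=\delta^5$ and $t=\lceil1/\eta\rceil$, so that $L=\lceil\eta^{-3}\rceil$. Post $M$ independent fans with uniform bases.

For $Z\subseteq\mathcal D$, let

$$\ell_Z(x,y)=\mu\{z\in Z:\Omega(y\mid x,z)=1\}.$$

A fan with base $(x,y)$ *supports* $Z$ if $\Omega(y\mid x,z_i)=0$ for every leaf $z_i\in Z$. The probability that a fan supports $Z$ and has its base in a set $\Sigma$ is

$$\nu(Z,\Sigma)=\frac1{n^2}\sum_{(x,y)\in\Sigma}(1-\ell_Z(x,y))^L .$$

Let $\hat\nu(Z,\Sigma)$ be the observed frequency of this event. By Hoeffding's inequality and a union bound, some $M=O(n\eta^{-4}\log(1/\eta))$ ensures that, with probability at least $1-\delta$,

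$$|\hat\nu(Z,\Sigma)-\nu(Z,\Sigma)|\le\eta^2\quad\text{for all }Z\text{ and all }t\text{-staircases }\Sigma.\tag{4}$$

*The algorithm.* For every $Z$, let $Q_Z$ be an $\eta$-cover of the $t$-staircases with $\hat\nu(Z,\Sigma)\le2\eta^2$. Put $F_Z=(\mathcal D^2\setminus Q_Z)\times Z$. Let $A$ be a $\delta^4$-cover of the sets $F_Z$, and return $f_A$. We analyse this under (4).

*Wrong acquittals.* Let $T_z=\{(x,y):2d(z,x)<d(z,y)\}$. If $y$ is 2-clear in $(x,y,z)$, then $(x,y)\in T_z$. On $T_z$ both $d(x,y)$ and $d(z,y)$ exceed $d(x,z)$, so $\Omega(y\mid x,z)=1$. Therefore, for every $Z$,

$$\frac1n\sum_{z\in Z}\nu(Z,T_z)\le\frac1{n^2}\sum_{x,y}\ell_Z(x,y)\,(1-\ell_Z(x,y))^L\le\frac1L\le\eta^3 .$$

So the items $z\in Z$ with $\nu(Z,T_z)>\eta^2$ have measure at most $\eta$. For every other $z\in Z$, the staircase that Lemma 2 finds in $T_z$ has $\hat\nu\le2\eta^2$. This gives $\mu(T_z\setminus Q_Z)\le2\eta$.

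The triplets of $F_Z$ in which $y$ is 2-clear thus have measure at most $3\eta$. Those of $A$ have measure at most $3\eta/\delta^4=3\delta$.

*Missing acquittals.* Let $E_Z=\{(x,y):\ell_Z(x,y)=0\}$. Each staircase $\Sigma$ used in $Q_Z$ has $\mu(\Sigma\cap E_Z)\le\nu(Z,\Sigma)\le3\eta^2$. Hence $\mu(Q_Z\cap E_Z)\le3\eta$, and

$$\mu\bigl((E_Z\times Z)\setminus A\bigr)\le3\eta+\delta^4\le2\delta^4.\tag{5}$$

We apply Lemma 6 with $\tau(p,x,y)=d(p,x)+d(x,y)$. Given $p$ and $q$, let $Z=\{z':d(p,z')\ge d(p,q)\}$. If $(x,y,z)\in V(p,q)$, then every $z'\in Z$ has $d(x,z')>d(x,y)$, and so $\Omega(y\mid x,z')=0$. Thus $V(p,q)\subseteq E_Z\times Z$. By (5), condition (ii) holds with $\kappa=2\delta^4$ for every set disjoint from $A$.

For condition (i), fix $x,z$ and put $\psi(p)=d(p,z)-d(p,x)$. If $z$ is 2-clear in $(x,y,z)$, then $\psi(y)>d(x,y)$. Every $p$ with $\psi(p)\ge\psi(y)$ then satisfies $\tau(p,x,y)<d(p,z)$. By (3), the triplets with 2-clear $z$ that violate (i) have measure at most $\delta$. By Lemma 6, the others outside $A$ have measure at most $3\delta$.

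Allowing for the failure of (4), we obtain $a\le4\delta$ and $b\le5\delta$. The expected error is at most $54\delta$, and the number of tasks is $ML$. This proves (a).

*Finding fans in a random sample.* Take $m=\lceil cn^{2-1/L}\rceil$ random triplets. Let $J$ count the ordered pairs that occur at least $L$ times in the first two positions. Then $\mathrm EJ=(1+o(1))c^Ln/L!$. The indicators of these events are negatively correlated (Dubhashi and Ranjan 1998), so $\mathrm{Var}\,J\le\mathrm EJ$. For large enough $c=c(\varepsilon)$ we get $J\ge M$ with probability $1-o(1)$.

Choose $M$ of these pairs at random, and use the first $L$ occurrences of each as a fan. The leaves are independent and uniform. By symmetry, the bases are a uniform sample from $\mathcal D^2$ without replacement.

The bound (4) still holds with the same probability. Indeed, the moment generating function of each count has the form $\mathrm E\exp\sum_ih(\text{base}_i)$. Sampling without replacement does not increase the expectation of a convex function of such a sum (Hoeffding 1963, Theorem 4).

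The expected error is at most $54\delta+o(1)\le\varepsilon$ for large $n$. Smaller $n$ are absorbed in the constant. This proves (b). □

## Polynomial Time and Noisy Workers

The algorithms above enumerate exponentially many sets and trust every answer. For a larger margin both drawbacks can be removed. We have not optimized the constant.

We work with the matrix $K(u,v)=\mu\{z:\Omega(z\mid u,v)=1\}$ and the cut norm

$$\|P\|_\square=\max_{S,T\subseteq\mathcal D}\frac1{n^2}\Bigl|\sum_{(u,v)\in S\times T}P(u,v)\Bigr| .$$

Let $B(c,\rho)=\{u:d(c,u)<\rho\}$. We first show that a partition that describes $K$ also describes every ball, up to a factor 5 in the radius.

**Lemma 7.** *Let $\mathcal D$ be partitioned into cells. Let $P$ be constant on products of cells, with $\|K-P\|_\square\le\kappa^3/32$. For every ball $B(c,\rho)$ there is a union of cells $U$ with*

$$\mu(B(c,\rho)\setminus U)\le\kappa\qquad\text{and}\qquad\mu(U\setminus B(c,5\rho))\le\kappa .$$

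*Proof.* Let $S=B(c,\rho)$. If $\mu(S)\le\kappa$, take $U=\emptyset$. Otherwise let $g(u)$ and $\hat g(u)$ be the averages of $K(u,v)$ and $P(u,v)$ over $v\in S$. The mean of $|g-\hat g|$ is at most $2\|K-P\|_\square/\mu(S)\le\kappa^2/16$. Hence $|g-\hat g|<\kappa/8$ outside a set of measure at most $\kappa/2$.

Let $O=\mathcal D\setminus B(c,3\rho)$. Every item of $O$ is the outlier against any two items of $S$, so $g\ge\mu(O)$ on $S$.

Let $G=\{u\notin B(c,5\rho):g(u)>\mu(O)-\kappa/4\}$, and note that $G\subseteq O$. For $u\in G$ and $v\in S$ we have $d(u,v)>4\rho$. By (1), $\Omega(w\mid u,v)=1$ then forces $w\in O$. Also $\Omega(w\mid u,v)+\Omega(u\mid w,v)\le1$ for all $u,w\in G$. So if $G$ is nonempty, the average of $g$ over $G$ is at most $\mu(O)-\mu(G)/2$. It follows that $\mu(G)\le\kappa/2$.

The set $U=\{\hat g\ge\mu(O)-\kappa/8\}$ is a union of cells and has both properties. □

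**Theorem 5.** *Fix $\varepsilon$ and $\pi<1$. Suppose each answer satisfies (1), except that independently with probability $\pi$ it is replaced by a uniformly random position. A polynomial-time algorithm achieves expected 151-error at most $\varepsilon$ in every metric, using $O_{\varepsilon,\pi}(n)$ random tasks.*

*Proof.* Set $\delta=\varepsilon/60$ and $\kappa=\delta^4$. Let $\eta$ be sufficiently small in terms of $\kappa$ and $\pi$.

*Finding the cells.* Post $m$ random tasks. Let $\hat K(u,v)$ be $n^2/m$ times the number of tasks $(u,v,\cdot)$ in which the third position was named. Its mean is $K'=(1-\pi)K+\pi/3$. By Hoeffding's inequality and a union bound over the $4^n$ pairs $S,T$, some $m=O_{\delta,\eta}(n)$ gives $\|\hat K-K'\|_\square\le\eta$ with probability at least $1-\delta$. Assume that this holds.

Alon and Naor (2006) give a deterministic polynomial-time algorithm that finds sets $S,T$ attaining a fixed positive fraction of the cut norm of a given matrix. Start with $P=0$ and apply their algorithm to $\hat K-P$. If the normalized sum over $S\times T$ has absolute value at least $2\eta$, add $\eta$ with the same sign to $P$ on $S\times T$, and repeat.

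Each step lowers the mean square of $K'-P$ by at least $2\eta^2-\eta^2$. So there are at most $\eta^{-2}$ steps, and we stop after that many in any case. At the end $\|K'-P\|_\square=O(\eta)$. The sets used generate a partition into at most $r=4^{\lceil\eta^{-2}\rceil}$ cells. Lemma 7 applies to this partition with the matrix $(P-\pi/3)/(1-\pi)$.

*Clear outliers win their cells.* Call a product of three cells *decisive* if the third item is the true outlier in more than $3/4$ of its triplets. Let $\mathcal I$ be the union of the products that are not decisive.

Take $U_1$ and $U_2$ from Lemma 7 for the balls $B(c,\rho)$ and $B(c,15\rho)$. Put $F=U_1\times U_1\times(\mathcal D\setminus U_2)$. Apart from measure $3\kappa$, the set $F$ lies in $B(c,5\rho)^2\times(\mathcal D\setminus B(c,15\rho))$, where the third item is always the outlier. Since $F$ is a union of products of cells, $\mu(F\cap\mathcal I)\le12\kappa$.

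Apart from measure $3\kappa$, the set $F$ also contains $B(c,\rho)^2\times(\mathcal D\setminus B(c,75\rho))$. This last set therefore meets $\mathcal I$ in measure at most $15\kappa$.

Apply Lemma 6 with $\tau(p,x,y)=75\max\{d(p,x),d(p,y)\}$. Taking $c=p$ and $\rho=d(p,q)/75$ above gives condition (ii), with bound $15\kappa$, for subsets of $\mathcal I$. If $z$ is 151-clear and $d(x,p)\le d(x,y)$, then

$$\tau(p,x,y)\le150\,d(x,y)<d(p,z).$$

By (3), condition (i) fails on a set of such triplets of measure at most $\delta$. So the triplets of $\mathcal I$ with 151-clear $z$ have measure at most $2\delta+15\kappa/\delta^3=17\delta$.

*Voting.* Cells of measure below $\delta/r$ have total measure at most $\delta$. For every product of three larger cells, estimate how often the third position is named. A second random sample, of size depending only on $\varepsilon$ and $\pi$, makes all these estimates accurate to within $(1-\pi)/4$ with probability at least $1-\delta$. It can be posted together with the first.

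Given a triplet, name the item with the largest estimate when placed third. This selects $z$ whenever $(x,y,z)$ lies in a decisive product of larger cells. The expected error is at most $3\cdot17\delta+3\delta+2\delta\le\varepsilon$. □

## Conclusion and Future Work

We have shown that one round of linearly many random triplet tasks, answered correctly, determines the 3-clear outliers of any metric on all but a small fraction of the triplets. The constant 3 is sharp. Repeating pairs lowers it to 2, and no design can lower it further. Between these two margins, uniform sampling is polynomially more expensive than a design that is just as parallel.

Three questions remain open. First, we do not know whether margin 3 can be reached in polynomial time from $O(n)$ random tasks. Second, our exponents of $1/\varepsilon$ are large, and the exact exponent of $n$ for random tasks at $2\le C<3$ is undetermined. Third, we have not determined the thresholds for noisy workers.
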